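# The expected loss in convex multistage stochastic programming problems: estimation and minimization in polynomially many steps, given good basis functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study convex multistage stochastic programming problems (MSSPP) with bounded Lipschitz costs, compact full-dimensional state sets and Lipschitz relatively complete recourse. The data process may be arbitrarily dependent, provided that it can be simulated given its past. Work is counted in simulation steps, function evaluations and deterministic one-stage convex programs. First, we construct an upper confidence bound for the expected loss of any feasible policy. It uses a set of basis functions and is valid whatever they are. Second, we suppose that the expected cost-to-go functions are Lipschitz and that a bounded linear combination of the basis functions approximates them, uniformly in the state, with a polynomially small error. Then the bound is accurate up to $\varepsilon$, and re-solving gives a policy with expected loss at most $\varepsilon$. The work is polynomial in the number of stages, the state dimension, $1/\varepsilon$ and the scale constants of the problem and the basis. Finally, a feedback policy which stays sufficiently close to optimal when restarted near its own trajectory is shown to serve as its own basis.

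**Keywords** Multistage stochastic programming problems · Expected loss · Approximate dynamic programming · Duality · Monte Carlo

## 1 Introduction

Multistage stochastic programming problems are nearly always solved approximately. The user then wants to know how much is lost, and how much work would make the loss small. For scenario trees, the known answers to both questions require work which is exponential in the number of stages $M$.

### 1.1 Expected loss

Šmíd (2009) measured the error of a multistage approximation by the *expected loss* $\eta$, the mean cost of the implemented decisions minus the optimal value. Since the solution of a discretized problem may be infeasible off the tree, he solved a new approximation at each stage. He proved that $\eta\le 2\sum_i i\,b_{i+1}$, where the $b_i$ are integration errors. This gives the rate $O(n^{-1/k+1/(ka)})$ for $n$ scenarios, where $a$ is a tail index and $k$ is the total dimension of the data of all the stages.

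In two-stage problems, the loss of a given decision can also be bounded a posteriori by simulation (Mak et al. 1999). The multistage versions of this method solve sampled trees, so their cost is again exponential (Shapiro 2003; Chiralaksanakul and Morton 2004).

Trees can be avoided by duality. Every approximate cost-to-go function gives a valid bound, which is tight if the function is exact (Rogers 2007; Brown et al. 2010). The bound may be optimized over a basis (Desai et al. 2012). However, it requires the global solution of a pathwise problem which is in general nonconvex, even if the MSSPP is convex.

The work closest to ours is Brown and Smith (2014), who restore convexity by linearizing along a policy. Their guarantees of quality rest on subgradients which are consistent with the optimality conditions of an approximating model. We work with slopes which may be inexact and inconsistent, and whose correct coefficients are unknown.

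### 1.2 Basis functions

The complexity of general convex MSSPP has been studied for sampled trees (Shapiro 2006), nested stochastic approximation (Lan and Zhou 2021) and cutting planes (Lan 2022; see also Leclère 2026 and Barros et al. 2026). As far as we know, none of these bounds for stochastic problems is polynomial in $M$, the state dimension $d$ and $1/\varepsilon$ at once.

In practice, one therefore chooses basis functions and hopes that the cost-to-go functions are close to their span. The known guarantees need more than this hope to be true:

- Fitted value iteration needs the span to be nearly closed under the Bellman operator (Munos and Szepesvári 2008).
- The approximate linear program (Schweitzer and Seidmann 1985; de Farias and Van Roy 2003) has a constraint for each state and decision. Its reductions use a distribution derived from an optimal policy (de Farias and Van Roy 2004) or a small set of representative states (Shariff and Szepesvári 2020).
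- In general Markov decision processes, exponentially many queries may be necessary even if the optimal value functions lie exactly in the span (Weisz et al. 2021, 2022).

Our main result is that, for convex problems satisfying the regularity conditions (a)–(d) below, *a good basis is enough*. We obtain the following with polynomial work.

1. An upper confidence bound for the expected loss of any policy. It is always valid, and it is accurate if the basis is good (Theorems 1 and 3).
2. A re-solving policy whose loss obeys a bound of Šmíd's form, with the errors of the basis in place of the integration errors (Theorems 2 and 3).
3. A certificate which needs no basis, for feedback policies that remain nearly optimal after perturbations of the state (Theorem 4).

The method simulates passes in which the incoming state of each stage may be exchanged for another one at a linear price. A pass returns an affine function of the coefficients of the basis. Up to small errors, its mean is at most the optimal value at the coefficients which were used in the pass, and at least the optimal value at the correct coefficients. Gradient ascent closes the gap.

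The ingredients are known. The prices are the dual variables of Rockafellar and Wets (1983), and forward passes in these variables appear in Leclère et al. (2020). The sources of the gradient inequalities and of the smoothing are given where they are used. To our knowledge, the two-sided property of a pass (Lemma 4) and its consequences are new.

## 2 Approximation of convex MSSPP

All vector norms are Euclidean, and matrices carry the operator norm.

**Definition 1** Let $\xi_1$ be a constant, let $\xi_2,\dots,\xi_M$ be random elements of standard Borel spaces, and put $\bar\xi_i=(\xi_1,\dots,\xi_i)$. Let $X_0=\{x_0\}$. For $i=1,\dots,M$, let a state set $X_i\subset\mathbb R^d$, a set of feasible transitions $F_i\subset X_{i-1}\times X_i$ and a cost $c_i:F_i\to\mathbb R$ be given. Put $Q_M=0$ and

$$
V_i(u)=\min_{y:\,(u,y)\in F_i}\{c_i(u,y)+Q_i(y)\},\qquad Q_{i-1}(u)=\mathbb E\big(V_i(u)\,|\,\bar\xi_{i-1}\big)\quad(i\ge2). \tag{1}
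$$

The optimal value of the MSSPP is $v=V_1(x_0)$.

The objects $X_i,F_i,c_i,V_i,Q_i$ depend on $\bar\xi_i$. We suppress this argument, here and in the functions $\Phi_i,\psi_i,W_i,\pi_i$ below. We suppose that, for some $\kappa\ge1$ and for all $i$ and $\bar\xi_i$:

(a) $X_i$ and $F_i$ are nonempty, compact and convex, and $\operatorname{diam}X_i\le1$;

(b) $c_i$ is convex and $\kappa$-Lipschitz, with values in $[0,1]$;

(c) for each $(u,y)\in F_i$ and $u'\in X_{i-1}$ there is $y'$ such that $(u',y')\in F_i$ and $\|y'-y\|\le\kappa\|u'-u\|$.

The bounds $1$ in (a) and (b) only fix the units. All the data are Borel, and minimizers and subgradients are selected measurably. The suprema and infima below are then universally measurable. By backward induction, $V_i$ and $Q_i$ are convex and continuous in the state. No independence, Markov property or continuity in $\bar\xi_i$ is required.

We leave the distribution of the data as it is and approximate the slopes of the functions $Q_i$.

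**Definition 2** A *slope scheme* with bound $\Lambda\ge1$ consists of a nonempty closed convex subset $\Theta$ of the unit ball of $\mathbb R^K$ and of $d\times K$ matrices $\Phi_i(y,\omega)$, $y\in X_i$, such that $\|\Phi_i\|\le\Lambda$ and $\Phi_M=0$. Here $\omega$ is a random seed, drawn independently at each evaluation. The slope with coefficients $\theta\in\Theta$ is

$$
h_i^\theta(y)=\mathbb E_\omega\Phi_i(y,\omega)\theta .
$$

The slope need not be continuous, monotone or a gradient. Throughout, we write

$$
G=3\kappa^2\Lambda,\qquad H=MG .
$$

If $\|q\|\le\Lambda$, the function

$$
m_q(u)=\min_{y:\,(u,y)\in F_i}\{c_i(u,y)+\langle q,y\rangle\} \tag{2}
$$

is convex on $X_{i-1}$. By (b) and (c), it is Lipschitz with the constant $2\kappa^2+\kappa\Lambda\le G$. It therefore extends to a convex $G$-Lipschitz function on $\mathbb R^d$, and it has a subgradient of norm at most $G$ at each point of $X_{i-1}$. We call such a subgradient a *multiplier*.

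Each of the following counts as one *elementary step*:

- drawing $\xi_{i+1}$ given $\bar\xi_i$;
- evaluating a cost, a given policy, a matrix $\Phi_i$ or a basis at one point;
- a matrix-vector operation, or a projection onto $\Theta$;
- minimizing $c_i$ plus a convex quadratic function over $F_i$ or over its section at a fixed $u$, or finding a multiplier of (2).

The programs in the last item are deterministic and convex, and they have at most $2d$ variables.

## 3 Expected loss and the error of a slope scheme

A *policy* is a sequence $x=(x_1,\dots,x_M)$ with $(x_{i-1},x_i)\in F_i$, in which $x_i$ depends only on $\bar\xi_i$ and on randomness independent of the data. The minimizers in (1) define an optimal policy $\hat x$ which uses no such randomness.

**Definition 3** The mean cost and the expected loss of a policy $x$ are

$$
J(x)=\mathbb E\sum_{i=1}^M c_i(x_{i-1},x_i),\qquad \eta(x)=J(x)-v .
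$$

The following is Lemma 1 of Šmíd (2009) in our notation.

**Lemma 1** *For each policy $x$,*

$$
\eta(x)=\sum_{i=1}^M\mathbb E\big[c_i(x_{i-1},x_i)+Q_i(x_i)-V_i(x_{i-1})\big].
$$

*Proof* We have $\mathbb EQ_i(x_i)=\mathbb EV_{i+1}(x_i)$ for $i<M$, so the sum telescopes. □

**Definition 4** Let $W=(W_1,\dots,W_M)$ be bounded functions $W_i:X_i\to\mathbb R$ with $W_M=0$. The *defect* of $\theta\in\Theta$ with respect to $W$ and its mean are

$$
e_i(\theta,W)=\sup_{z,y\in X_i}\big[W_i(z)+\langle h_i^\theta(z),y-z\rangle-W_i(y)\big],\qquad b_i(\theta,W)=\mathbb E\,e_i(\theta,W). \tag{3}
$$

Put $T_iW(u)=\inf_{y:\,(u,y)\in F_i}\{c_i(u,y)+W_i(y)\}$. We call $W$ a *subsolution* if

$$
W_{i-1}(u)\le\mathbb E\big(T_iW(u)\,|\,\bar\xi_{i-1}\big),\qquad u\in X_{i-1},\quad i=2,\dots,M. \tag{4}
$$

Its *value* is $w(W)=T_1W(x_0)$.

The defect is nonnegative, and it vanishes exactly when the slopes are subgradients of $W_i$. The sequence $Q=(Q_1,\dots,Q_M)$ is a subsolution with value $v$. The inequalities (4) are the constraints of the approximate linear program, written for expected cost-to-go functions.

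*Remark 1* Let $\tilde Q_i$ be any convex approximation of $Q_i$, for instance the one given by a discretization. If its subgradients are bounded by $\Lambda$, any selection of them is a slope scheme with $K=1$ and $\Theta=\{1\}$. In that case $e_i(1,Q)\le2\sup_{X_i}|\tilde Q_i-Q_i|$.

## 4 Some auxiliary constructions

Fix an integer $n\ge1$. We start with the standard inequality for proximal gradient steps (Zinkevich 2003; Duchi et al. 2010). It is important that the vectors $q^j$ in it are arbitrary. The same fact underlies the accuracy certificates of Nemirovski et al. (2010) and the expected variational inequalities of Zhang et al. (2025).

**Lemma 2** *Let $F\subset X_{i-1}\times X_i$ be nonempty, compact and convex, let $\phi$ be convex and continuous on $F$, and let $\Gamma>0$. Let $(u^1,y^1)$ minimize $\phi$ on $F$. For $j=1,\dots,n$, let $(u^{j+1},y^{j+1})$ minimize*

$$
\phi(u,y)+\langle q^j,y\rangle+\tfrac12\Gamma\sqrt n\,\|y-y^j\|^2
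$$

*on $F$, where $\|q^j\|\le\Gamma$. Then, for every $(u,y)\in F$,*

$$
\frac1n\sum_{j=1}^n\big[\phi(u^j,y^j)-\phi(u,y)+\langle q^j,y^j-y\rangle\big]\le\frac{\Gamma}{\sqrt n}. \tag{5}
$$

*Proof* Put $\mu=\Gamma\sqrt n$. The optimality of $(u^{j+1},y^{j+1})$ and the strong convexity in $y$ give

$$
\phi(u^{j+1},y^{j+1})-\phi(u,y)+\langle q^j,y^{j+1}-y\rangle
\le\frac\mu2\big(\|y-y^j\|^2-\|y-y^{j+1}\|^2-\|y^{j+1}-y^j\|^2\big).
$$

Add the inequality $\langle q^j,y^j-y^{j+1}\rangle\le\Gamma^2/(2\mu)+\frac\mu2\|y^{j+1}-y^j\|^2$ and sum over $j$. The right side is at most $\mu/2+n\Gamma^2/(2\mu)=\Gamma\sqrt n$. On the left side, $\phi(u^{n+1},y^{n+1})$ may be replaced by $\phi(u^1,y^1)$, which is not larger. □

The first construction converts slopes at the outgoing state into a price of the incoming state.

**Definition 5** The *pricing* of $u\in X_{i-1}$ at $\bar\xi_i$ with coefficients $\theta$ is the following procedure. Run the iteration of Lemma 2 on the section of $F_i$ at $u$, with $\phi=c_i$ and $\Gamma=\Lambda$. Denote the iterates by $(u,z^j)$, and use

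$$
q^j=\Phi^j\theta,\qquad \Phi^j=\Phi_i(z^j,\omega^j).
$$

Put $\bar q=\frac1n\sum_{j=1}^nq^j$. Return a multiplier $\lambda$ of $m_{\bar q}$ at $u$, called the *price*, and the function

$$
A(y,\theta')=\frac1n\sum_{j=1}^n\big[c_i(u,z^j)+\langle\Phi^j\theta',z^j-y\rangle\big]. \tag{6}
$$

**Lemma 3** *Fix $i,u,\bar\xi_i$ and $\theta$.*

(i) *For every outcome of the pricing and every $(u',y)\in F_i$,*

$$
A(y,\theta)\le c_i(u',y)+\langle\lambda,u-u'\rangle+\frac{\Lambda}{\sqrt n}.
$$

(ii) *For every $\theta'\in\Theta$ and every $W$ as in Definition 4,*

$$
\mathbb E\inf_{y\in X_i}\big[A(y,\theta')+W_i(y)\big]\ge\mathbb E\,\frac1n\sum_{j=1}^n\big[c_i(u,z^j)+W_i(z^j)\big]-e_i(\theta',W)-\frac{\Lambda}{\sqrt n},
$$

*where the expectations are taken over the seeds.*

*Proof* (i) Apply (5) at a minimizer in (2) with $q=\bar q$. This gives

$$
A(y,\theta)+\langle\bar q,y\rangle=\frac1n\sum_j\big[c_i(u,z^j)+\langle q^j,z^j\rangle\big]\le m_{\bar q}(u)+\frac\Lambda{\sqrt n}.
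$$

Since $\lambda$ is a subgradient,

$$
m_{\bar q}(u)\le m_{\bar q}(u')+\langle\lambda,u-u'\rangle\le c_i(u',y)+\langle\bar q,y\rangle+\langle\lambda,u-u'\rangle .
$$

The two inequalities prove (i).

(ii) Put $\nu^j=\Phi^j\theta'-h_i^{\theta'}(z^j)$ and $\bar\nu=\frac1n\sum_j\nu^j$. By (3),

$$
W_i(y)+\langle h_i^{\theta'}(z^j),z^j-y\rangle\ge W_i(z^j)-e_i(\theta',W).
$$

Write $z^j-y=(z^j-z^1)+(z^1-y)$ and recall that $\|z^1-y\|\le1$. For all $y\in X_i$ simultaneously,

$$
A(y,\theta')+W_i(y)\ge\frac1n\sum_j\big[c_i(u,z^j)+W_i(z^j)\big]-e_i(\theta',W)+\frac1n\sum_j\langle\nu^j,z^j-z^1\rangle-\|\bar\nu\|.
$$

The point $z^j$ is determined before $\omega^j$ is drawn. Hence the $\nu^j$ are martingale differences with $\mathbb E\|\nu^j\|^2\le\Lambda^2$. The last sum thus has mean zero, and $\mathbb E\|\bar\nu\|\le\Lambda/\sqrt n$. □

The second construction moves forward along one simulated path.

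**Definition 6** A *pass* with coefficients $\theta$ starts from $y_0=x_0$ and does the following for $i=1,\dots,M$. All the pricings use $\theta$ and fresh seeds.

1. If $i\ge2$, draw $\xi_i$ afresh given $\bar\xi_{i-1}$.
2. Price $y_{i-1}$ at $\bar\xi_i$. Denote the results by $\lambda_i$ and $A_i$, and the points $z^j$ by $z_i^j$.
3. Run the iteration of Lemma 2 on the whole of $F_i$, with $\phi(u,y)=c_i(u,y)-\langle\lambda_i,u\rangle$ and $\Gamma=G$. If $i<M$, let $q^j$ be the price of $y^j$ at $(\bar\xi_i,\zeta^j)$, where $\zeta^j$ is a fresh draw of $\xi_{i+1}$ given $\bar\xi_i$. If $i=M$, let $q^j=0$.
4. Choose $j\in\{1,\dots,n\}$ uniformly and independently, and put $(u_i,y_i)=(u^j,y^j)$.

The pass returns the affine function

$$
Z(\theta')=\sum_{i=1}^MA_i(y_i,\theta').
$$

In general $u_i\ne y_{i-1}$, so a pass does not follow a feasible policy. A pricing never calls another pricing, and therefore a pass takes $O(Mn^2)$ elementary steps.

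The next lemma is the key to all our results. Its second assertion holds whichever coefficients generated the pass.

**Lemma 4** *Let $Z$ be returned by a pass with arbitrary coefficients $\theta\in\Theta$. Then*

$$
\mathbb EZ(\theta)\le v+\frac{2H}{\sqrt n}. \tag{7}
$$

*Moreover, for every $\theta'\in\Theta$ and every subsolution $W$,*

$$
\mathbb EZ(\theta')\ge\mathbb E\,\frac1n\sum_{j=1}^n\big[c_1(x_0,z_1^j)+W_1(z_1^j)\big]-\sum_{i=1}^{M-1}b_i(\theta',W)-\frac H{\sqrt n}, \tag{8}
$$

*and the first term on the right side is at least $w(W)$.*

*Proof* Put $\lambda_{M+1}=0$ and $\hat x_0=x_0$. Evaluate the optimal policy $\hat x$ on the simulated path, which has the distribution of $\bar\xi_M$.

Condition on everything that precedes Step 3 of stage $i$. This fixes $\lambda_i$ and the pair $(\hat x_{i-1},\hat x_i)\in F_i$. The price $\lambda_{i+1}$ is generated from $y_i$ by the same random mechanism as $q^j$ is generated from $y^j$. Hence the conditional distribution of $(u_i,y_i,\lambda_{i+1})$ is the uniform mixture of those of $(u^j,y^j,q^j)$, $j=1,\dots,n$. Taking expectations in (5) with $(u,y)=(\hat x_{i-1},\hat x_i)$, we obtain

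$$
\mathbb E\big[c_i(u_i,y_i)-c_i(\hat x_{i-1},\hat x_i)-\langle\lambda_i,u_i-\hat x_{i-1}\rangle+\langle\lambda_{i+1},y_i-\hat x_i\rangle\big]\le\frac G{\sqrt n}.
$$

Sum over $i$. Since $y_0=\hat x_0$ and $\lambda_{M+1}=0$, the policy $\hat x$ cancels from the scalar products, and

$$
\mathbb E\sum_{i=1}^M\big[c_i(u_i,y_i)+\langle\lambda_i,y_{i-1}-u_i\rangle\big]\le v+\frac H{\sqrt n}.
$$

By Lemma 3(i), $A_i(y_i,\theta)$ exceeds the $i$-th bracket by at most $\Lambda/\sqrt n$. As $M\Lambda\le H$, this proves (7).

To prove (8), denote

$$
S_i=\frac1n\sum_{j=1}^n\big[c_i(y_{i-1},z_i^j)+W_i(z_i^j)\big].
$$

Each pair $(y_{i-1},z_i^j)$ lies in $F_i$, so $S_i\ge T_iW(y_{i-1})$. In particular, $S_1\ge w(W)$. Lemma 3(ii), applied conditionally on everything that precedes Step 2, gives

$$
\mathbb EA_i(y_i,\theta')\ge\mathbb ES_i-\mathbb EW_i(y_i)-b_i(\theta',W)-\frac\Lambda{\sqrt n}. \tag{9}
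$$

Because of the infimum in that lemma, it does not matter that $y_i$ depends on the seeds.

For $i\ge2$, the element $\xi_i$ is drawn afresh after $y_{i-1}$ has been chosen. Hence (4) yields $\mathbb ES_i\ge\mathbb EW_{i-1}(y_{i-1})$. Summing (9) and using $W_M=0$ and $b_M=0$, we get (8). □

It remains to obtain slopes from basis functions of which only the values are available. For this purpose alone, we need one more assumption:

(d) each $X_i$ contains a ball of radius $\rho>0$ with a known center $o_i$.

**Definition 7** A *basis* with bound $B\ge1$ consists of a set $\Theta$ as in Definition 2 and of vectors $\psi_i(y,\omega')\in\mathbb R^K$, $y\in X_i$, such that $\|\psi_i\|\le B$ and $\psi_M=0$. Here $\omega'$ is an optional random seed. We write

$$
f_i^\theta(y)=\mathbb E_{\omega'}\langle\psi_i(y,\omega'),\theta\rangle .
$$

Any bound on the coefficients can be absorbed into $B$. For $\alpha\in(0,1]$, we use the gradient estimate of Nemirovski and Yudin (1983) and Flaxman et al. (2005):

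$$
\Phi_i(y,\omega)=\frac d{\alpha\rho}\;\sigma\,\psi_i\big((1-\alpha)y+\alpha(o_i+\rho\sigma),\omega'\big)^{\!\top},\qquad\omega=(\sigma,\omega'), \tag{10}
$$

where $\sigma$ is uniform on the unit sphere and independent of $\omega'$. This is a slope scheme with $\Lambda=dB/(\alpha\rho)$.

**Lemma 5** *Assume (d). If $W_i$ is convex and $L$-Lipschitz on $X_i$, then the scheme (10) satisfies*

$$
e_i(\theta,W)\le2L\alpha\operatorname{diam}X_i+\frac{\sqrt d}{\alpha\rho}\,\sup_{X_i}|f_i^\theta-W_i| .
$$

*Proof* Fix $z,y\in X_i$, and put $p(\sigma)=(1-\alpha)z+\alpha(o_i+\rho\sigma)$. For $\|\sigma\|\le1$, this point lies in $X_i$, within the distance $\alpha\operatorname{diam}X_i$ of $z$. By the divergence theorem,

$$
g:=\frac d{\alpha\rho}\,\mathbb E\big[\sigma W_i(p(\sigma))\big]=\mathbb E\,\nabla W_i(p(\sigma')),
$$

where $\sigma'$ is uniform in the unit ball. At almost every $p=p(\sigma')$,

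$$
W_i(y)\ge W_i(p)+\langle\nabla W_i(p),y-p\rangle\ge W_i(z)+\langle\nabla W_i(p),y-z\rangle-2L\alpha\operatorname{diam}X_i .
$$

Averaging gives $W_i(z)+\langle g,y-z\rangle-W_i(y)\le2L\alpha\operatorname{diam}X_i$. Finally,

$$
|\langle h_i^\theta(z)-g,y-z\rangle|\le\frac d{\alpha\rho}\,\sup_{X_i}|f_i^\theta-W_i|\;\mathbb E|\langle\sigma,y-z\rangle|,
$$

and the last expectation is at most $d^{-1/2}$, because $\mathbb E\langle\sigma,y-z\rangle^2=\|y-z\|^2/d$. □

## 5 Confidence bound and convergence rate of the expected loss

Given a slope scheme, a *run* consists of $n$ passes. The $k$-th pass uses coefficients $\theta_k$ and returns a function $Z_k$ with gradient $a_k$. The first coefficients $\theta_1\in\Theta$ are arbitrary, and

$$
\theta_{k+1}=\operatorname{proj}_\Theta(\theta_k+\gamma a_k),\qquad\gamma=\frac2{H\sqrt n}.
$$

A run takes $O(Mn^3)$ elementary steps, whatever $d$ and $K$ are.

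By (6), $\|a_k\|\le M\Lambda\le H$. For each $\theta\in\Theta$ we therefore have

$$
\|\theta_{k+1}-\theta\|^2\le\|\theta_k-\theta\|^2-2\gamma\langle a_k,\theta-\theta_k\rangle+\gamma^2H^2 .
$$

Summing and using $\|\theta_1-\theta\|\le2$, we get the inequality of Zinkevich (2003):

$$
\frac1n\sum_{k=1}^nZ_k(\theta)\le\frac1n\sum_{k=1}^nZ_k(\theta_k)+\frac{2H}{\sqrt n},\qquad\theta\in\Theta. \tag{11}
$$

The first theorem estimates the expected loss of a given policy.

**Theorem 1** *Assume (a)–(c). Let $x$ be any policy, let $\beta\in(0,1)$, and let $C_k$ be the cost of $x$ on the path of the $k$-th pass of a run. Put*

$$
s=\frac{H\big(3+\sqrt{2\ln(1/\beta)}\big)}{\sqrt n},\qquad U=\frac1n\sum_{k=1}^n\big[C_k-Z_k(\theta_k)\big]+s .
$$

*Then, for every slope scheme,*

$$
\mathbb P\big(\eta(x)\le U\big)\ge1-\beta. \tag{12}
$$

*Moreover, for every $\theta\in\Theta$ and every subsolution $W$,*

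$$
\mathbb P\Big(U\le J(x)-w(W)+\sum_{i=1}^{M-1}b_i(\theta,W)+2s\Big)\ge1-\beta. \tag{13}
$$

*In particular, $U\le\eta(x)+\sum_ib_i(\theta,Q)+2s$ with probability at least $1-\beta$.*

Neither $\theta$ nor $W$ is used in the computation of $U$.

*Proof* Both $C_k$ and the constant term of $Z_k$ lie in $[0,M]$. Hence $|C_k-Z_k(\theta')|\le M+M\Lambda\le H$ for all $\theta'\in\Theta$.

We use the Azuma–Hoeffding inequality in the following form. The average of $n$ adapted variables with values in $[-H,H]$ deviates from the average of their conditional means, in a prescribed direction, by more than $t=H\sqrt{2\ln(1/\beta)/n}$ with probability at most $\beta$.

Given the earlier passes, $\theta_k$ is fixed and $C_k$ has mean $J(x)$. By (7), the conditional mean of $C_k-Z_k(\theta_k)$ is at least $\eta(x)-2H/\sqrt n$. Since $s\ge2H/\sqrt n+t$, we obtain (12).

By (11),

$$
U\le\frac1n\sum_k\big[C_k-Z_k(\theta)\big]+\frac{2H}{\sqrt n}+s .
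$$

By (8), each bracket has conditional mean at most $J(x)-w(W)+\sum_ib_i(\theta,W)+H/\sqrt n$. Since $3H/\sqrt n+t=s$, we obtain (13). The last assertion is the case $W=Q$. □

A run also produces a decision. Let $\bar z$ be the average of the points $z_1^1,\dots,z_1^n$ over all its passes. By (a), $(x_0,\bar z)\in F_1$.

Following Šmíd (2009), we repeat the computation at every stage. Once $\bar\xi_i$ has been observed and $\tilde x_{i-1}$ implemented, the stages $i,\dots,M$ form an MSSPP with the initial state $\tilde x_{i-1}$. We make a fresh run for it and take its point $\bar z$ as $\tilde x_i$. This defines the *re-solving policy* $\tilde x$, which is feasible for every outcome.

**Theorem 2** *Assume (a)–(c). The re-solving policy takes $O(Mn^3)$ elementary steps per stage, and*

$$
\eta(\tilde x)\le\inf_{\theta\in\Theta}\sum_{i=1}^{M-1}i\,b_i(\theta,Q)+\frac{5MH}{\sqrt n}.
$$

*Proof* Fix $\theta\in\Theta$. We use the convexity of $c_1(x_0,\cdot)+Q_1$ together with (8) for $W=Q$, then (11), and then (7):

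$$
\begin{aligned}
\mathbb E\big[c_1(x_0,\bar z)+Q_1(\bar z)\big]
&\le\frac1n\sum_k\mathbb EZ_k(\theta)+\sum_{l=1}^{M-1}b_l(\theta,Q)+\frac H{\sqrt n}\\
&\le\frac1n\sum_k\mathbb EZ_k(\theta_k)+\sum_{l=1}^{M-1}b_l(\theta,Q)+\frac{3H}{\sqrt n}\\
&\le v+\sum_{l=1}^{M-1}b_l(\theta,Q)+\frac{5H}{\sqrt n}.
\end{aligned}
$$

The problem solved at stage $i$ satisfies (a)–(c) and has at most $M$ stages. It has the same functions $Q_l$ and the same defects $e_l$ for $l\ge i$, and these defects depend on $\bar\xi_l$ only. The inequality above, applied to this problem, reads

$$
\mathbb E\big(c_i(\tilde x_{i-1},\tilde x_i)+Q_i(\tilde x_i)-V_i(\tilde x_{i-1})\,\big|\,\bar\xi_i,\tilde x_{i-1}\big)\le\sum_{l=i}^{M-1}\mathbb E\big(e_l(\theta,Q)\,|\,\bar\xi_i\big)+\frac{5H}{\sqrt n}.
$$

Take expectations, sum over $i$ and use Lemma 1. The term $b_l(\theta,Q)$ appears $l$ times. □

With $N$ elementary steps per stage, the last term in Theorem 2 is thus $O(N^{-1/6})$. The exponent depends neither on the horizon nor on any dimension, and the constant is polynomially bounded in $M$, $\kappa$ and $\Lambda$.

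We can now state the main result. For a basis, denote

$$
\delta(\theta)=\max_{i}\ \mathbb E\sup_{X_i}|f_i^\theta-Q_i| .
$$

This error is uniform in the state, but it is only averaged over the data.

**Theorem 3** *Assume (a)–(d). Let a basis with bound $B$, numbers $\varepsilon,\beta\in(0,1)$ and $L\ge1$, and a policy $x$ be given. In a number of elementary steps which is polynomial in*

$$
M,\quad d,\quad\kappa,\quad B,\quad L,\quad1/\rho,\quad1/\varepsilon,\quad\ln(1/\beta),
$$

*one can compute a statistic $U$ with $\mathbb P(\eta(x)\le U)\ge1-\beta$ and execute a policy $\tilde x$, such that the following holds for every $\theta\in\Theta$.*

(i) *If all $Q_i$ are $L$-Lipschitz and $\delta(\theta)\le\rho\varepsilon^2/(8M^4L\sqrt d)$, then*

$$
\mathbb P\big(U\le\eta(x)+\varepsilon\big)\ge1-\beta,\qquad\eta(\tilde x)\le\varepsilon .
$$

(ii) *If all $f_i^\theta$ are convex and $L$-Lipschitz, then*

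$$
\mathbb P\big(U\le\eta(x)+2M\delta(\theta)+\varepsilon\big)\ge1-\beta,\qquad\eta(\tilde x)\le M^2\delta(\theta)+\varepsilon .
$$

(iii) *If all $f_i^\theta$ are convex and $L$-Lipschitz and $f^\theta$ is a subsolution, then*

$$
\mathbb P\big(U\le J(x)-w(f^\theta)+\varepsilon\big)\ge1-\beta .
$$

*Proof* Use the scheme (10) with $\alpha=\varepsilon/(4M^2L)$. Then

$$
H=\frac{12M^3\kappa^2dBL}{\rho\varepsilon}.
$$

Take the least $n$ such that $2s\le\varepsilon/2$ and $5MH/\sqrt n\le\varepsilon/2$. It is polynomial in the listed quantities. Let $U$ and $\tilde x$ be those of Theorems 1 and 2, and note that $2L\alpha=\varepsilon/(2M^2)$.

In case (i), Lemma 5 with $W=Q$ gives

$$
b_i(\theta,Q)\le\frac\varepsilon{2M^2}+\frac{\sqrt d\,\delta(\theta)}{\alpha\rho}\le\frac\varepsilon{M^2}.
$$

In cases (ii) and (iii), Lemma 5 with $W=f^\theta$ gives $b_i(\theta,f^\theta)\le\varepsilon/(2M^2)$. By (3), it follows that $b_i(\theta,Q)\le\varepsilon/(2M^2)+2\delta(\theta)$.

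Since $\sum_{i<M}i\le M^2/2$, assertions (i) and (ii) follow from (13) with $W=Q$ and from Theorem 2. Assertion (iii) follows from (13) with $W=f^\theta$. □

*Remark 2* Assertion (iii) assumes nothing about the accuracy of the basis. Up to $\varepsilon$, our bound is as good as that of the approximate linear program over all the convex $L$-Lipschitz members of the class, with all the constraints (4) imposed. The procedure tests neither those constraints nor convexity. This matters, since recognizing convexity is NP-hard already for quartic polynomials (Ahmadi et al. 2013).

*Remark 3* The convexity of the costs cannot be dropped. Take a graph with $d$ vertices and $M-1$ edges. Let $X_i=[0,d^{-1/2}]^d$, $F_1=\{x_0\}\times X_1$ and $c_1=0$. For $i\ge2$, let $F_i=\{(u,u):u\in X_1\}$ and $c_i(u,u)=1-\sqrt d\,|u_p-u_q|$, where $pq$ is the $(i-1)$-th edge.

All the other assumptions hold with polynomial constants. Each one-stage minimization splits into two convex programs, and $Q_i$ is an explicit sum which can serve as the only basis function. Yet the expected loss of the zero policy equals the size of a maximum cut. Estimating it within $1/3$ is therefore NP-hard.

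The last theorem needs no basis. A *feedback policy* is a sequence of mappings $\pi_i$ with $(u,\pi_i(u))\in F_i$ for every $u\in X_{i-1}$. Re-solving policies are of this kind; any randomness that they use can be appended to the data. Let $x$ be the trajectory $x_i=\pi_i(x_{i-1})$. Let $Q_i^\pi(y)$ be the conditional mean, given $\bar\xi_i$, of the cost of the stages $i+1,\dots,M$ when $\pi$ is restarted from $y$. For $\tau\in(0,1]$, put

$$
X_i^\tau=(1-\tau)x_i+\tau X_i,\qquad F_i^\tau=(1-\tau)(x_{i-1},x_i)+\tau F_i,
$$

$$
\delta_\tau=\max_i\ \mathbb E\sup_{X_i^\tau}\,(Q_i^\pi-Q_i).
$$

Thus $\delta_\tau$ measures the loss of $\pi$ after a perturbation of the state of size at most $\tau$. In the next theorem, the one-stage programs are taken over $F_i^\tau$.

**Theorem 4** *Assume (a)–(d). Let $\pi$ be a feedback policy, accessible only through its values, and let $\varepsilon,\beta\in(0,1)$, $\tau\in(0,1]$ and $L\ge1$. In a number of elementary steps which is polynomial in $M$, $d$, $\kappa$, $L$, $1/\rho$, $1/\tau$, $1/\varepsilon$ and $\ln(1/\beta)$, one can compute a statistic $U$ such that*

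$$
\mathbb P\big(\eta(x)\le U\big)\ge1-\beta .
$$

*If all $Q_i$ are $L$-Lipschitz and $\delta_\tau\le\rho\tau^2\varepsilon^2/(32M^2L\sqrt d)$, then also*

$$
\mathbb P\big(U\le\eta(x)/\tau+\varepsilon\big)\ge1-\beta .
$$

*Proof* Consider the MSSPP with the sets $X_i^\tau$ and $F_i^\tau\subset F_i$ and with the original costs. It satisfies (a) and (b). It satisfies (c), because the homothety multiplies both distances in (c) by $\tau$. It satisfies (d) with the radius $\tau\rho$.

The policies $x$ and $(1-\tau)x+\tau\hat x$ are feasible in this problem. By convexity, its optimal value is at most $(1-\tau)J(x)+\tau v$. Hence the expected loss of $x$ in it is at least $\tau\eta(x)$. Since $F_i^\tau\subset F_i$, the restriction of $Q$ is a subsolution of this problem, with value at least $v$.

Take $K=1$ and $\Theta=\{1\}$. Let $\psi_i(y,\omega')$ be the cost of one simulated continuation of $\pi$ from $y$ in the original problem. Then $B=M$ and $f_i^1=Q_i^\pi$, and an evaluation of $\psi_i$ takes $O(M)$ steps.

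Use (10) with $\alpha=\varepsilon/(8ML)$, and take the least $n$ such that $2s\le\tau\varepsilon/2$. Let $U'$ be the statistic of Theorem 1 for the restricted problem, and put $U=U'/\tau$. The first assertion follows from (12).

Under the additional assumptions, Lemma 5 and $\operatorname{diam}X_i^\tau\le\tau$ give

$$
b_i(1,Q)\le2L\alpha\tau+\frac{\sqrt d\,\delta_\tau}{\alpha\tau\rho}\le\frac{\tau\varepsilon}{2M}.
$$

By (13), $U'\le J(x)-v+\tau\varepsilon$ with probability at least $1-\beta$. □

## 6 Conclusion

For convex MSSPP satisfying (a)–(d), we have given an upper confidence bound for the expected loss which is valid for every policy and every basis. If the cost-to-go functions are Lipschitz and the basis approximates them well enough, the bound is accurate and re-solving attains a small loss. The number of simulations and one-stage convex programs is polynomial in the horizon, the dimension, the inverse accuracy and the scale constants. We need no closure under the Bellman operator and no knowledge of the states visited by an optimal policy.

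The results have two limitations. First, accuracy is guaranteed only when a good basis, good slopes or a policy that tolerates perturbations is available. We do not show that every nearly optimal policy can be certified. Second, the degrees of the polynomials are high, and we have neither optimized them nor tested the procedure numerically.

## References

Ahmadi, A. A., Olshevsky, A., Parrilo, P. A., & Tsitsiklis, J. N. (2013). NP-hardness of deciding convexity of quartic polynomials and related problems. *Mathematical Programming*, *137*, 453–476.

Barros, P., Guigues, V., Liang, J., & Monteiro, R. (2026). Dimension-free complexity guarantees for dual dynamic programming. arXiv:2606.10203.

Brown, D. B., & Smith, J. E. (2014). Information relaxations, duality, and convex stochastic dynamic programs. *Operations Research*, *62*, 1394–1415.

Brown, D. B., Smith, J. E., & Sun, P. (2010). Information relaxations and duality in stochastic dynamic programs. *Operations Research*, *58*, 785–801.

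Chiralaksanakul, A., & Morton, D. P. (2004). Assessing policy quality in multi-stage stochastic programming. *Stochastic Programming E-Print Series*.

de Farias, D. P., & Van Roy, B. (2003). The linear programming approach to approximate dynamic programming. *Operations Research*, *51*, 850–865.

de Farias, D. P., & Van Roy, B. (2004). On constraint sampling in the linear programming approach to approximate dynamic programming. *Mathematics of Operations Research*, *29*, 462–478.

Desai, V. V., Farias, V. F., & Moallemi, C. C. (2012). Bounds for Markov decision processes. In F. L. Lewis & D. Liu (Eds.), *Reinforcement learning and approximate dynamic programming for feedback control*. Hoboken: Wiley.

Duchi, J., Shalev-Shwartz, S., Singer, Y., & Tewari, A. (2010). Composite objective mirror descent. In *Proceedings of COLT 2010*.

Flaxman, A. D., Kalai, A. T., & McMahan, H. B. (2005). Online convex optimization in the bandit setting: gradient descent without a gradient. In *Proceedings of SODA 2005*.

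Lan, G. (2022). Complexity of stochastic dual dynamic programming. *Mathematical Programming*, *191*, 717–754.

Lan, G., & Zhou, Z. (2021). Dynamic stochastic approximation for multi-stage stochastic optimization. *Mathematical Programming*, *187*, 487–532.

Leclère, V. (2026). SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713.

Leclère, V., Carpentier, P., Chancelier, J.-P., Lenoir, A., & Pacaud, F. (2020). Exact converging bounds for stochastic dual dynamic programming via Fenchel duality. *SIAM Journal on Optimization*, *30*, 1223–1250.

Mak, W. K., Morton, D. P., & Wood, R. K. (1999). Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters*, *24*, 47–56.

Munos, R., & Szepesvári, C. (2008). Finite-time bounds for fitted value iteration. *Journal of Machine Learning Research*, *9*, 815–857.

Nemirovski, A., Onn, S., & Rothblum, U. G. (2010). Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, *35*, 52–78.

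Nemirovski, A., & Yudin, D. (1983). *Problem complexity and method efficiency in optimization*. New York: Wiley.

Rockafellar, R. T., & Wets, R. J.-B. (1983). Deterministic and stochastic optimization problems of Bolza type in discrete time. *Stochastics*, *10*, 273–312.

Rogers, L. C. G. (2007). Pathwise stochastic optimal control. *SIAM Journal on Control and Optimization*, *46*, 1116–1132.

Shapiro, A. (2003). Inference of statistical bounds for multistage stochastic programming problems. *Mathematical Methods of Operations Research*, *58*, 57–68.

Shapiro, A. (2006). On complexity of multistage stochastic programs. *Operations Research Letters*, *34*, 1–8.

Shariff, R., & Szepesvári, C. (2020). Efficient planning in large MDPs with weak linear function approximation. In *Advances in Neural Information Processing Systems 33*.

Šmíd, M. (2009). The expected loss in the discretization of multistage stochastic programming problems—estimation and convergence rate. *Annals of Operations Research*. doi:10.1007/s10479-008-0355-9.

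Weisz, G., Amortila, P., & Szepesvári, C. (2021). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. In *Proceedings of ALT 2021*.

Weisz, G., Szepesvári, C., & György, A. (2022). TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. In *Proceedings of ALT 2022*.

Zhang, B. H., Anagnostides, I., Tewolde, E., Berker, R. E., Farina, G., Conitzer, V., & Sandholm, T. (2025). Expected variational inequalities. In *Proceedings of ICML 2025*.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of ICML 2003*.
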